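\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ones}{\mathbf{1}}
\newcommand\norm[1]{\lVert#1\rVert}
\newcommand\ip[1]{\langle#1\rangle}
\newcommand{\done}{\hfill$\blacksquare$\medskip}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Greedy Optimization on General Atomic Sets:\\ What the Sparse Condition Numbers Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many greedy steps are needed to capture half of the best $r$-sparse objective value, when all that is known about the atomic set is a lower bound on Zhang's sparse atomic condition numbers $\theta_s$. The standard basis and the rank-one matrices have $\theta_s\ge s^{-1/2}$ and need $O(r)$ steps. We determine the worst case over all atomic sets with $\theta_s\ge\max\{\kappa s^{-1/2},n^{-1/2}\}$ for $s\ge r$. It has order $r(n/r)^{1-\kappa^2}$ if $\kappa<1$, order $r\log^2(en/r)$ if $\kappa=1$, and order $r$ if $\kappa>1$. The constant in front of $s^{-1/2}$ thus becomes an exponent, and the classical atomic sets lie exactly at the threshold. The lower bounds hold for least squares and every $r\ge2$, and come from overlapping group sparsity with a few added atoms. We also show that no atomic set can improve on the rate $s^{-1/2}$ in a nontrivial way: if $\kappa>2$, then all vectors, sparse or not, correlate with some atom at a level independent of the dimension.
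\end{abstract}

\section{Background and Definitions}

Sparse vectors, low-rank matrices and group-sparse signals are all short linear combinations of simple building blocks, and atomic sets give them a common language \cite{CRPW}. A greedy algorithm builds such a combination one block at a time. For the classical examples it competes with the best $r$-term solution after $O(r)$ steps, regardless of the dimension \cite{EKDN,KEDGN}. It would be useful to read off such a guarantee from a simple geometric statistic of the atoms.

Throughout, an \emph{atomic set} is a compact, symmetric set $\A$ of unit vectors spanning $\R^d$. The atomic norm $\norm{\cdot}_\A$ has unit ball $\conv\A$, and its dual is $\norm{v}_{\A^*}=\max_{a\in\A}\ip{v,a}$. We write $\Sigma_s$ for the set of linear combinations of at most $s$ atoms. Logarithms are natural.

\begin{definition}[Atomic Condition Numbers \cite{Zhang}]
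The sparse atomic condition numbers and the atomic condition number of $\A$ are
\[
\theta_s=\inf_{0\ne v\in\Sigma_s}\frac{\norm{v}_{\A^*}}{\norm v},
\qquad
\theta=\min_{v\ne0}\frac{\norm{v}_{\A^*}}{\norm v}.
\]
\end{definition}

The sequence $\theta_s$ is nonincreasing and equals $\theta$ for $s\ge d$. By duality, $\theta$ is the inradius of $\conv\A$, so $\norm v_\A\le\norm v/\theta$.

For a differentiable objective $f$ and a sparsity level $r$, the problem is
\[
(P)\qquad g^*=\sup_{U\subseteq\A,\ |U|\le r}g(U),
\qquad\text{where}\quad g(U)=\max_{x\in\Span U}f(x)-f(0).
\]
The greedy algorithm starts at $U_0=\emptyset$ and obtains $U_{j+1}$ by adding one atom to $U_j$. Let $x_j$ maximize $f$ on $\Span U_j$. As in \cite{Zhang}, the rule \texttt{PureGreedy} maximizes $g(U_j\cup\{a\})-g(U_j)$, and the rule \texttt{OMPSel} maximizes $|\ip{\nabla f(x_j),a}|$, each up to a precision factor $\beta\in(0,1]$. All our results hold for both rules.

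In a guarantee for $t$ steps we assume restricted strong concavity and smoothness \cite{NRWY}:
\begin{equation}\label{eq:rsc}
-\frac L2\norm{y-x}^2\le f(y)-f(x)-\ip{\nabla f(x),y-x}\le-\frac\mu2\norm{y-x}^2
\qquad(x,y\in\Sigma_{\max\{r,t\}}),
\end{equation}
and we put $\sigma=\mu/L$. Our lower bounds use $\beta=1$ and least squares, $f(x)=-\frac12\norm{x-y}^2$. There $\sigma=1$, and $g(U)$ is half the squared length of the projection of $y$ onto $\Span U$.

Locatello et al.\ \cite{LKTJ} prove linear convergence at a rate governed by $\theta^2$; they call $\theta$ the minimal intrinsic directional width. If $\theta=n^{-1/2}$, this gives a constant-factor approximation in $O(n)$ steps. Guarantees that depend only on $r$ usually assume control of the coefficients of sparse vectors, as in Temlyakov's Nikol'skii-type and incoherence conditions \cite{Tem}. Zhang \cite{Zhang} proposed $\theta_s$, which involves no coefficients, as the relevant statistic. He computed it for several atomic sets and stated the guarantee
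\begin{equation}\label{eq:claim}
g(U_t)\ge\bigl(1-\exp(-\beta\sigma\theta_{2r}^2t)\bigr)g^*
\end{equation}
in \cite[Theorem 2.4]{Zhang}. We will see that \eqref{eq:claim} fails for general atomic sets. This leads to the question of this paper: \emph{what does the whole sequence $(\theta_s)$ guarantee?}

Every dimension-free entry in \cite[Table 1]{Zhang} has the form $\kappa s^{-1/2}$. We answer the question for such sequences, with upper and lower bounds of the same order. Three things emerge:
\begin{itemize}
\item the sequence does improve on the $O(n)$ bound, but it does so through the values $\theta_s$ at all scales between $r$ and $n$;
\item a dimension-free guarantee follows exactly when $\kappa>1$, which the standard basis just fails to satisfy;
\item a sequence decaying more slowly than $s^{-1/2}$ by an unbounded factor forces $\theta$ itself to be bounded below.
\end{itemize}
To our knowledge these bounds are new. The worst-case dictionaries for matching pursuit in \cite{KS} answer a different question, in which the target has bounded atomic norm and the dictionary is unrestricted.

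\section{Condition Numbers and Greedy Improvements}

For $0<\kappa\le1$ and integers $2\le r\le n$, let $\mathcal C(\kappa,n)$ be the class of atomic sets with $\theta_s\ge\kappa s^{-1/2}$ for all $s$ and $\theta\ge n^{-1/2}$. Define
\[
I_\kappa(z)=1+\int_1^z u^{-(1+\kappa^2)/2}\,du,
\qquad
T=T_\kappa(r,n)=r\,I_\kappa(n/r)^2 .
\]

\begin{theorem}[Worst-Case Number of Greedy Steps]\label{thm:main}
There is an absolute constant $C$ such that the following hold for all $0<\kappa\le1$ and $2\le r\le n$.
\begin{enumerate}
\item[(a)] For every $\A\in\mathcal C(\kappa,n)$ and every $f$ satisfying \eqref{eq:rsc},
\[
g(U_t)\ge\frac{t}{t+16T/(\beta^2\sigma)}\,g^*.
\]
The bounds on $\theta_s$ are needed only for $s\ge r$.
\item[(b)] There are an $\A\in\mathcal C(\kappa,n)$, in dimension at most $Cn\log^{30}(en/r)$, and a least-squares objective with $g^*>0$, such that
\[
g(U_t)\le C\,\frac tT\,g^*\qquad\text{for all }t.
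\]
If $\kappa=1$, this atomic set has $\theta_s=s^{-1/2}$ for all $s\le n/2$.
\end{enumerate}
\end{theorem}

Table~\ref{tab} combines this theorem with Theorem~\ref{thm:super}, which treats $\kappa>1$. We prove part (a) in this section and part (b) in Section~\ref{sec:groups}.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|}
\hline
\textbf{Fixed constant} & \textbf{Order of the worst-case number of steps}\\ \hline
$0<\kappa<1$ & $r^{\kappa^2}n^{1-\kappa^2}$\\ \hline
$\kappa=1$ & $r\log^2(en/r)$\\ \hline
$\kappa>1$ (with $r\ge\kappa^2$) & $r$\\ \hline
\end{tabular}
\caption{Steps needed to reach $g^*/2$ in least squares, given $\theta_s\ge\max\{\kappa s^{-1/2},n^{-1/2}\}$ for $s\ge r$.}\label{tab}
\end{table}

\subsection{One Condition Number Is Not Enough}

The argument for \eqref{eq:claim} projects the gradient onto the span of the greedy and optimal atoms. The definition of $\theta_{2r}$ supplies an atom that correlates with this projection. That atom may lie outside the span, however, and then it need not correlate with the gradient itself.

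The next example shows that almost the entire sequence can be nearly perfect to no effect. Like our later construction, it uses a device from \cite[Section 2]{Zhang}: a slightly perturbed copy of an atom makes any chosen direction $2$-sparse.

\begin{proposition}\label{prop:single}
For $d\ge6$ and $0<\delta<1/2$ there are an atomic set in $\R^d$ with $\theta_{d-2}\ge1-2\delta$ and a least-squares objective such that, for $r=2$, we have $g^*>0$ and $g(U_t)\le\delta g^*$ for all $t\le d-2$.
\end{proposition}

\textit{Proof:} Write $\R^d=\R e_0\oplus V\oplus\R e_1$. Choose a finite atomic set $\mathcal N$ in $V$ with condition number at least $1-\delta$. Let $W$ be the union of the proper subspaces of $V$ spanned by subsets of $\mathcal N$. Choose a unit vector $u\in V\setminus W$, and put
\[
\rho=\dist(u,W)>0,\qquad x=u+\delta\rho e_1,\qquad y=e_1+\delta^2\rho u.
\]
The atoms are the unit vectors in the planes $\Span\{e_0,b\}$ for $b\in\mathcal N$, together with $\pm a^*$, where $a^*$ is the normalization of $e_0+\varepsilon x$.

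Every $v\in\Sigma_{d-2}$ has the form $\alpha e_0+\lambda x+w$ with $w\in V$, where $\lambda=0$ or $w\in W$. In both cases its $e_1$-coordinate has size at most $\delta\norm v$. Hence $\theta_{d-2}\ge(1-\delta)\sqrt{1-\delta^2}\ge1-2\delta$. Since $x\in\Sigma_2$, we also have $g^*\ge\ip{y,x}^2/(2\norm x^2)\ge\delta^2\rho^2/4$.

Suppose that $U_j\subseteq\mathcal N$ and $j\le d-3$. The $V$-component of the residual $R=y-x_j$ has length at least $\delta^2\rho^2$, so some $b\in\mathcal N$ has $\ip{R,b}\ge\delta^2\rho^2/2$. An atom $a\notin\Span U_j$ gains $\ip{R,a}^2/(2\dist(a,\Span U_j)^2)$. Tilting an element of $\mathcal N$ toward $\pm e_0$ therefore strictly decreases both its absolute correlation and its gain, unless these are zero. The correlation of $a^*$ is $O(\varepsilon)$, and its gain is $O(\varepsilon^2)$. For small $\varepsilon$, both rules thus select an element of $\mathcal N$. By induction, $\Span U_t\subseteq V$ for $t\le d-2$, and $g(U_t)\le\delta^4\rho^2/2\le\delta g^*$. \done

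\subsection{Using the Whole Sequence}

We pass through the quantity
\[
\Lambda_r=\sup_{0\ne v\in\Sigma_r}\frac{\norm v_\A}{\norm v},
\]
which is the largest subspace compatibility constant \cite{NRWY} of a span of $r$ atoms. The first step is the classical $1/t$ analysis of greedy methods \cite{DT,SSZ}, which we include for completeness.

\begin{lemma}\label{lem:greedy}
Under \eqref{eq:rsc}, we have $g(U_t)\ge\dfrac{t}{t+4\Lambda_r^2/(\beta^2\sigma)}\,g^*$.
\end{lemma}

\textit{Proof:} Fix $U$ with $|U|\le r$, let $z$ maximize $f$ on $\Span U$, and put $\delta_j=g(U)-g(U_j)$. We may assume $\delta_t>0$. Since $\ip{\nabla f(z),z}=0$, strong concavity gives $\norm z_\A^2\le2\Lambda_r^2g(U)/\mu$. Since $\ip{\nabla f(x_j),x_j}=0$, it also gives
\[
\delta_j\le\ip{\nabla f(x_j),z}\le\norm{\nabla f(x_j)}_{\A^*}\norm z_\A .
\]
By smoothness, either rule gains at least $\beta^2\norm{\nabla f(x_j)}_{\A^*}^2/(2L)$. Thus $\delta_{j+1}\le\delta_j-c\delta_j^2/g(U)$ with $c=\beta^2\sigma/(4\Lambda_r^2)$. It follows that $1/\delta_{j+1}\ge1/\delta_j+c/g(U)$, and so $\delta_t\le g(U)/(1+ct)$. Take the supremum over $U$. \done

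The condition numbers enter when we run matching pursuit \cite{MZ} on a sparse vector. Each residual is again sparse, with one more atom, so the next condition number applies to it.

\begin{lemma}\label{lem:rec}
For every $s\ge1$ and $h\ge0$,
\[
\Lambda_s\le h+\sqrt{1-2h\theta_s+h^2}\;\Lambda_{s+1}.
\]
\end{lemma}

\textit{Proof:} Given a unit vector $v\in\Sigma_s$, choose an atom with $\ip{v,a}\ge\theta_s$. Then $v-ha\in\Sigma_{s+1}$ and $\norm{v-ha}^2\le1-2h\theta_s+h^2$. Apply the triangle inequality for $\norm\cdot_\A$. \done

\textit{Proof of Theorem \ref{thm:main}(a):} Apply Lemma~\ref{lem:rec} with $h=\kappa s^{-1/2}$ for $s=r,\dots,n-1$. We have $\Lambda_n\le1/\theta\le\sqrt n$ and $\prod_{j=r}^{s-1}(1-\kappa^2/j)^{1/2}\le(r/s)^{\kappa^2/2}$. Therefore
\[
\Lambda_r\le\sum_{s=r}^{n-1}\frac{\kappa}{\sqrt s}\Bigl(\frac rs\Bigr)^{\kappa^2/2}+\sqrt r\,\Bigl(\frac nr\Bigr)^{(1-\kappa^2)/2}.
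\]
The sum is at most $\sqrt r\,I_\kappa(n/r)$, by comparison with an integral. So is the last term, because $z^{(1-\kappa^2)/2}=1+\frac{1-\kappa^2}2(I_\kappa(z)-1)$. Hence $\Lambda_r^2\le4T$, and Lemma~\ref{lem:greedy} applies. \done

\subsection{Above the Threshold}

\begin{theorem}\label{thm:super}
Suppose that $\kappa>1$ and $\theta_s\ge\kappa s^{-1/2}$ for all $s\ge r$. Then $\Lambda_r\le\sqrt r/(\kappa-1)$, and under \eqref{eq:rsc},
\[
g(U_t)\ge\frac{t}{t+4r/\bigl((\kappa-1)^2\beta^2\sigma\bigr)}\,g^*.
\]
If $\kappa>2$, then moreover $\theta^2\ge\kappa(\kappa-2)/r$.
\end{theorem}

\textit{Proof of Theorem \ref{thm:super}:} We show $\Lambda_s\le\sqrt s/(\kappa-1)$ by downward induction on $s\ge r$. It holds for large $s$ because $\Lambda_s\le1/\theta$. Lemma~\ref{lem:rec} with $h=s^{-1/2}$, followed by the AM--GM inequality, gives the inductive step:
\[
\sqrt s\,\Lambda_s\le1+\frac{\sqrt{(s+1-2\kappa)(s+1)}}{\kappa-1}\le1+\frac{s+1-\kappa}{\kappa-1}=\frac s{\kappa-1}.
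\]
The greedy guarantee now follows from Lemma~\ref{lem:greedy}.

For the last claim we use Maurey's sampling argument \cite{Pisier}. Let $u$ be a unit vector with $\norm u_{\A^*}=\theta$. Then $\theta u\in\conv\A$, so $\theta u=\mathbb Ea$ for a random atom $a$. Since $\ip{u,a}\le\theta$ with equality on average, equality holds almost surely. The average $v$ of $r$ independent copies of $a$ therefore satisfies $\norm v_\A\ge\ip{u,v}/\theta=1$. On the other hand, $\mathbb E\norm v^2\le\theta^2+1/r$. Hence
\[
(\kappa-1)^2/r\le\Lambda_r^{-2}\le\theta^2+1/r,
\]
which is the claim. \done

The hypothesis forces $r\ge\kappa^2$. The order $r$ in Table~\ref{tab} is attained by the standard basis in dimension $\lfloor r/\kappa^2\rfloor$, with $y=\ones$.

The last claim explains why \cite[Table 1]{Zhang} contains no exponent better than $1/2$. If $\theta_s\ge cs^{-\alpha}$ for all $s$, with $c>0$ and $\alpha<1/2$, then the theorem applies with $\kappa=3$ and some $r=r(c,\alpha)$. Thus $\theta$ is bounded below in terms of $c$ and $\alpha$ alone.

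\section{Overlapping Groups}\label{sec:groups}

Our lower bounds use the atoms of overlapping group sparsity \cite{JOV}. Let $\E$ be a family of subsets, called groups, covering a finite set $\Omega$. For $v\in\R^\Omega$, write $v_E$ for its restriction to $E$, and put
\[
Q_\E(v)=\max_{E\in\E}\norm{v_E}^2.
\]
This is the squared dual norm for the atomic set of unit vectors supported on a single group. We repeatedly use two facts.
\begin{itemize}
\item If $S$ is a union of $k$ groups, then $\norm{v_S}^2\le kQ_\E(v)$.
\item If every point lies in at least a fraction $1/m$ of the groups, then $\norm v^2\le mQ_\E(v)$, by averaging over the groups.
\end{itemize}
We call $v$ a \emph{$k$-modification} of $x$ if it agrees with a scalar multiple of $x$ outside a union of at most $k$ groups.

We want to make a vector $x$ of large atomic norm $2$-sparse. Doing so makes all its modifications sparse as well, so each of them must correlate well with some group. The building block is a set system in which each new group covers only about a fraction $1/m$ of what remains. Random systems of this kind are familiar from the logarithmic gap for set cover; see \cite{Feige}. The version we need is proved in Appendix~\ref{app}.

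\begin{lemma}\label{lem:block}
For every integer $m\ge2$ there is a family of $m^2$ groups on $m^{16}$ points such that:
\begin{enumerate}
\item[(a)] every point lies in exactly $m$ groups;
\item[(b)] every group contains at most a fraction $2/m$ of the points;
\item[(c)] if $1\le z\le m^6$ and $k$ groups leave at most a fraction $1/z$ of the points uncovered, then $k\ge m\log z-(1+\log z)^2$.
\end{enumerate}
\end{lemma}

\subsection{A Vector of Large Atomic Norm}

Put $\gamma=1+\kappa^2$. The construction rests on the identities
\begin{equation}\label{eq:balance}
\int_0^\tau\log\bigl((\tau/u)^\gamma\bigr)\,du=\gamma\tau
=\kappa^2\int_0^\infty\min\{1,(\tau/u)^\gamma\}\,du .
\end{equation}
Informally, we arrange blocks along the half-line and consider a vector of squared height $(\tau/u)^\gamma$ at position $u$. The first integral counts the groups needed to cut this height down to $1$. The second integral is the squared length that remains.

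\begin{lemma}\label{lem:vector}
There are absolute constants $C_0,c_0>0$ with the following property. For $0<\kappa\le1$ and every integer $N\ge2$, there are a family $\B$ on at most $C_0N\log^{30}(eN)$ points, a unit vector $x$ and a vector $G$ such that:
\begin{enumerate}
\item[(a)] $\norm v^2\le NQ_\B(v)$ for all $v$;
\item[(b)] $Q_\B(G)\le2$ and $\ip{G,x}\ge c_0I_\kappa(N)$;
\item[(c)] $\kappa^2\norm v^2\le(k+C_0)Q_\B(v)$ for every $k\ge0$ and every $k$-modification $v$ of $x$.
\end{enumerate}
\end{lemma}

\textit{Proof:} If $\kappa^2N<248$, take $N$ singleton groups, $G=\ones$ and $x=N^{-1/2}\ones$. Then (a) is clear, (b) holds because $I_\kappa(N)\le2\sqrt N$, and (c) follows from (a) once $C_0\ge248$. From now on assume $\kappa^2N\ge248$.

\emph{The construction.} Define
\[
b_0=3,\qquad m_\ell=\lceil100\log^2b_{\ell-1}\rceil,\qquad b_\ell=b_{\ell-1}+m_\ell .
\]
Then $b_1=124$ and $b_\ell\le56\,b_{\ell-1}$. Let $J\ge1$ be the largest index with $b_J\le\kappa^2N/2$, so that $b_J\ge\kappa^2N/112$. Let $\B$ be the disjoint union of the blocks of Lemma~\ref{lem:block} with parameters $m_1,\dots,m_J$, and of a last block consisting of $m_*=\lfloor b_J/\kappa^2\rfloor$ singleton groups. We index the last block by $\ell=*$ and put $b_*=b_J$.

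The restriction $v_\ell$ of any vector to any block satisfies
\begin{equation}\label{eq:cap}
\norm{v_\ell}^2\le m_\ell Q_\B(v).
\end{equation}
Since $\sum_\ell m_\ell\le b_J+b_J/\kappa^2\le N$, this proves (a). The number of points is at most $Nm_J^{15}=O(N\log^{30}N)$.

For $u\ge3$ put $\xi(u)=u^{-\gamma}e^{1/\log u}$. The second factor lies between $1$ and $e$; it will pay for the error term in Lemma~\ref{lem:block}(c). The function $\xi$ is strictly decreasing, and for $\tau\ge3$,
\begin{equation}\label{eq:xi}
\frac{\xi(u)}{\xi(\tau)}\le\Bigl(\frac\tau u\Bigr)^{\gamma}\quad(u\ge\tau),
\qquad
\frac{\xi(u)}{\xi(\tau)}\ge\Bigl(\frac\tau u\Bigr)^{\gamma+1/\log^2\tau}\quad(3\le u\le\tau).
\end{equation}
Let $G$ be positive and constant on each block, with $\norm{G_\ell}^2=m_\ell$. Define $\tilde x_\ell=\sqrt{\xi(b_\ell)}\,G_\ell$ and $x=\tilde x/\norm{\tilde x}$.

\emph{Proof of (b).} Lemma~\ref{lem:block}(b) gives $Q_\B(G)\le2$. The choice of $m_*$ gives
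\begin{equation}\label{eq:last}
m_*b_J^{-\gamma}\le\int_{b_J}^\infty u^{-\gamma}\,du,
\end{equation}
and so $\norm{\tilde x}^2\le e\int_3^\infty u^{-\gamma}du\le e/\kappa^2$. On the other hand,
\[
\ip{G,\tilde x}\ge\frac1{56}\int_3^{b_J}u^{-\gamma/2}\,du+m_*b_J^{-\gamma/2}.
\]
If $\kappa\ge1/2$, then $b_J\ge\max\{124,N/448\}$, so the integral is at least an absolute constant times $I_\kappa(N)$. If $\kappa<1/2$, then $I_\kappa(N)\le3N^{1-\gamma/2}$, while $m_*\ge N/224$ and $b_J^{-\gamma/2}\ge\kappa^{-1}N^{-\gamma/2}$. In both cases $\ip{G,\tilde x}$ is at least an absolute constant times $I_\kappa(N)/\kappa$, which proves (b).

\emph{Proof of (c).} Normalize so that $Q_\B(v)=1$. Suppose $v$ agrees with $\lambda\tilde x$ outside at most $k$ groups, of which $k_\ell$ belong to block $\ell$. Put $\tau=3$ if $\lambda^2\xi(3)\le1$, put $\tau=b_J$ if $\lambda^2\xi(b_J)\ge1$, and otherwise define $\tau\in(3,b_J)$ by $\lambda^2\xi(\tau)=1$. Call a block $\ell\in\{1,\dots,J\}$ \emph{early} if $b_\ell\le\tau$. All other blocks, including the last, are \emph{late}.

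An early block satisfies $\norm{v_\ell}^2\le m_\ell$ by \eqref{eq:cap}. A late block satisfies
\[
\norm{v_\ell}^2\le k_\ell+m_\ell(\tau/b_\ell)^\gamma .
\]
Indeed, if $\tau<b_J$, then $\lambda^2\xi(\tau)\le1$, and we bound the covered and uncovered parts separately, using \eqref{eq:xi}. If $\tau=b_J$, only the last block is late, and \eqref{eq:cap} applies. Summing over blocks and using \eqref{eq:last} and \eqref{eq:balance}, we obtain
\[
\kappa^2\norm v^2\le\sum_{\text{late}}k_\ell+\kappa^2\int_0^\infty\min\{1,(\tau/u)^\gamma\}\,du=\sum_{\text{late}}k_\ell+\gamma\tau .
\]
It remains to show that $\sum_{\text{early}}k_\ell\ge\gamma\tau$ whenever $\tau$ exceeds an absolute constant $\tau_0\ge3$. Then (c) holds for any $C_0\ge2\tau_0$.

Put $w=\log\tau$ and $\gamma'=\gamma+w^{-2}\le3$. Since $\tau>3$, we have $\lambda^2\xi(\tau)\ge1$. If a fraction $\phi$ of an early block is uncovered, then $\phi\lambda^2\xi(b_\ell)m_\ell\le\norm{v_\ell}^2\le m_\ell$. By \eqref{eq:xi},
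\[
\phi\le1/z_\ell,\qquad\text{where } z_\ell=(\tau/b_\ell)^{\gamma'}.
\]
Let $S$ be the set of early blocks with $b_{\ell-1}\ge\tau/w^3$. For large $\tau$, each $\ell\in S$ has $50w^2\le m_\ell\le101w^2$ and $1\le z_\ell\le w^9\le m_\ell^6$. Lemma~\ref{lem:block}(c) gives
\[
\sum_{\ell\in S}k_\ell\ge\gamma'\sum_{\ell\in S}m_\ell\log\frac\tau{b_\ell}
-\frac1{50w^2}\sum_{\ell\in S}m_\ell\Bigl(1+3\log\frac\tau{b_\ell}\Bigr)^2 .
\]
Both sums on the right are lower Riemann sums of decreasing functions. The second is at most $\int_0^\tau(1+3\log(\tau/u))^2du=25\tau$.

For the first, the intervals $[b_{\ell-1},b_\ell]$ with $\ell\in S$ have length $O(w^2)$. They cover $[\tau/w^3,\tau]$ except for length $O(w^2)$ at each end, and on that range $0\le\log(\tau/u)\le3\log w$. The first sum is therefore at least
\[
\int_{\tau/w^3}^\tau\log\frac\tau u\,du-O(w^2\log w)=\tau-O\Bigl(\frac{\tau\log w}{w^3}\Bigr).
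\]
All implied constants are absolute. Consequently
\[
\sum_{\ell\in S}k_\ell\ge\gamma\tau+\frac{\tau}{w^2}-\frac{\tau}{2w^2}-O\Bigl(\frac{\tau\log w}{w^3}\Bigr)\ge\gamma\tau
\]
for all $\tau$ beyond an absolute constant. \done

\subsection{Making the Vector Two-Sparse}

We cannot afford the additive constant $C_0$ if the condition numbers are to be at least $\kappa s^{-1/2}$ for every $s$. We reduce it by making the groups twice as large, and by attaching to $x$ an extra piece that can only be modified with half-size groups.

\begin{lemma}\label{lem:two}
There are absolute constants $C_1,c_1>0$ with the following property. For $0<\kappa\le1$ and every integer $N\ge2$, there are an atomic set $\A_0\in\mathcal C(\kappa,N)$ in dimension at most $C_1N\log^{30}(eN)$, a nonzero $x'\in\Sigma_2$ and a vector $G$ such that
\[
\norm G_{\A_0^*}\le2,\qquad\ip{G,x'}\ge c_1I_\kappa(N)\norm{x'}.
\]
\end{lemma}

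\textit{Proof:} Take $\B,x,G$ from Lemma~\ref{lem:vector}, on a set $\Omega_1$. Put $q=\lceil C_0\rceil+1$. Let $\Omega_0$ be the set of $q$-element subsets of $\{1,\dots,5q\}$, and let $F_i=\{\omega\in\Omega_0:i\notin\omega\}$. Every point of $\Omega_0$ lies in a fraction $4/5$ of the sets $F_i$, but no $q$ of these sets cover $\Omega_0$. On $\Omega_0\sqcup\Omega_1$ define
\[
\E=\{E\cup E':E,E'\in\B\}\ \cup\ \{F_i\cup E:1\le i\le5q,\ E\in\B\},
\qquad x'=(\ones,x/2).
\]
Extend $G$ by zero. Then $Q_\E(G)\le4$. Since $\norm{x'}$ is an absolute constant, the required bound on $\ip{G,x'}$ holds. We claim that
\begin{align}
\norm v^2&\le NQ_\E(v)&&\text{for all }v,\label{eq:floor}\\
\kappa^2\norm v^2&\le(s+1)Q_\E(v)&&\text{for every $s$-modification $v$ of $x'$, }s\ge1.\label{eq:one}
\end{align}
Write $v=(v_0,v_1)$, normalize so that $Q_\E(v)=1$, and put $h=Q_\B(v_1)\in[0,1]$. The groups $F_i\cup E$ show that $\norm{v_{F_i}}^2\le1-h$ for every $i$. Hence $\norm{v_0}^2\le\frac54(1-h)$. Adding $\norm{v_1}^2\le Nh$ gives \eqref{eq:floor}.

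For \eqref{eq:one}, suppose $v=\lambda x'$ outside at most $s$ groups, of which $p$ have the form $F_i\cup E$.
\begin{itemize}
\item Case 1: $p\le q$. Some point of $\Omega_0$ is uncovered, so $|\lambda|\le1$. The uncovered part of $v_1$ thus has squared length at most $1/4$. The covered part has squared length at most $\min\{s,2sh\}$. Therefore
\[
\norm v^2\le\tfrac54(1-h)+\min\{s,2sh\}+\tfrac14\le s+\tfrac78,
\]
since the middle expression is largest at $h=1/2$.

\item Case 2: $p>q$, so that $p\ge C_0+2$. Obtain $v_1'$ from $v_1$ by setting it to zero on a group of $\B$ that attains $h$. The groups $E\cup E'$ show that $Q_\B(v_1')\le\min\{h,1-h\}\le1/2$. With respect to $\B$, the vector $v_1'$ is a $(2s-p+1)$-modification of $x$. By Lemma~\ref{lem:vector}(c),
\[
\kappa^2\norm v^2\le\tfrac54(1-h)+h+\tfrac12(2s-p+1+C_0)\le s+\tfrac34 .
\]
\end{itemize}

Now add one new coordinate, with basis vector $e_0$, and include it in every group. Let $\A_0$ consist of the unit vectors supported on a single enlarged group, together with $\pm a^*$, where $a^*$ is the normalization of $e_0+\varepsilon x'$. Then $x'\in\Span\{e_0,a^*\}\subseteq\Sigma_2$. For small $\varepsilon>0$ we have $|\ip{G,a^*}|\le2$, so $\norm G_{\A_0^*}\le2$.

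Every vector $z=\alpha e_0+v$ with $v\perp e_0$ satisfies $\norm z_{\A_0^*}^2\ge\alpha^2+Q_\E(v)$. By \eqref{eq:floor}, this gives $\theta\ge N^{-1/2}$. Finally, $\theta_1=1$, so consider $z\in\Sigma_s$ with $s\ge2$. If its representation does not use $\pm a^*$, then $z$ is supported on $s$ groups and $\norm z^2\le s\norm z_{\A_0^*}^2$. Otherwise $v$ is an $(s-1)$-modification of $x'$, and \eqref{eq:one} gives $\kappa^2\norm z^2\le s\norm z_{\A_0^*}^2$. Thus $\theta_s\ge\kappa s^{-1/2}$. \done

\subsection{Slowing Down the Greedy Algorithm}

The \emph{direct sum} of atomic sets is their union in the orthogonal sum of their spaces. Squared lengths and numbers of atoms add across the summands, while the dual norm is the maximum of the dual norms. A direct sum of sets in $\mathcal C(\kappa,n_i)$ therefore belongs to $\mathcal C(\kappa,\sum_in_i)$.

\medskip
\textit{Proof of Theorem \ref{thm:main}(b):} If $n<2r$, then $T\le4r$, and the standard basis of $\R^n$ with $y=\ones$ suffices. Otherwise put
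\[
N=\lfloor n/r\rfloor\ge2,\qquad p=\lfloor r/2\rfloor,\qquad D=\lfloor n/2\rfloor.
\]
Let $\A$ be the direct sum of $p$ copies of $\A_0$ and the signed standard basis of $\R^D$. Since $pN+D\le n$, we have $\A\in\mathcal C(\kappa,n)$. The dimension bound follows from Lemma~\ref{lem:two}. The last summand shows that $\theta_s\le s^{-1/2}$ for $s\le D$, so equality holds there when $\kappa=1$.

Take $y=(G,\dots,G,3\cdot\ones)$. The vector $(x',\dots,x',0)$ is $r$-sparse. Using $p\ge r/3$ and $I_\kappa(N)\ge I_\kappa(n/r)/2$, we get
\[
g^*\ge\tfrac12\,p\,c_1^2I_\kappa(N)^2\ge c_1^2T/24.
\]
Suppose the algorithm has so far selected only basis vectors of $\R^D$. An unused basis vector has absolute correlation $3$ with the residual and gain $9/2$. Any other atom has absolute correlation at most $2$ and gain at most $2$. Both rules therefore select basis vectors for the first $D$ steps, and $g(U_t)=9t/2$ for $t\le D$. For $t>D$,
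\[
g(U_t)\le\tfrac12\norm y^2\le\tfrac n2\norm y_{\A^*}^2=\tfrac92n\le9t.
\]
Hence $g(U_t)\le216\,c_1^{-2}(t/T)\,g^*$ for all $t$. \done

The forward-backward scheme of \cite{Zhang} makes the same first $D$ steps on this example. Removing an atom would lose as much as the last forward step gained, so no backward step is taken.

\begin{corollary}[Dependence on the Dimension]
Consider atomic sets in $\R^d$ with $\theta_s\ge\kappa s^{-1/2}$ for all $s\le d$. For fixed $\kappa$, $r\ge2$ and $d/r\to\infty$, the worst-case number of steps needed to reach $g^*/2$ in least squares is $r(d/r)^{1-\kappa^2+o(1)}$ if $0<\kappa<1$, and $\Theta(r\log^2(d/r))$ if $\kappa=1$.
\end{corollary}

\textit{Proof:} For the upper bound, use $\theta=\theta_d$ and take $n=\lceil d/\kappa^2\rceil$. For the lower bound, take $n$ to be a small constant multiple of $d/\log^{30}(ed/r)$. Pad the example to dimension $d$ with standard basis vectors on which $y$ vanishes. \done

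\begin{corollary}[Same Condition Numbers, No Guarantee]
There is a symmetric set of unit vectors in $\ell^2$ with $\theta_s=s^{-1/2}$ for every $s$, exactly as for the standard basis, that has the following property. For every $t$ and $\delta>0$, some least-squares objective satisfies $g(U_t)<\delta g^*$ with $r=2$.
\end{corollary}

\textit{Proof:} Take the direct sum over all $n\ge2$ of the examples with $\kappa=1$ and $r=2$. Place the target in a summand with $n$ large, and note that $T_1(2,n)\to\infty$. \done

\section{Discussion and Remarks}

The sparse atomic condition numbers do control greedy optimization, but only collectively. For fixed $\kappa<1$, the worst-case number of steps is a weighted geometric mean of $r$, the order predicted by \eqref{eq:claim}, and $n$, the order obtained from $\theta$ alone. The weight on $r$ is $\kappa^2$. An estimate of the form $\theta_s=\Omega(s^{-1/2})$ thus hides the constant that determines the exponent.

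The $O(r)$ guarantees for sparse vectors and low-rank matrices are unaffected. These sets satisfy $\Lambda_r\le\sqrt r$, so Lemma~\ref{lem:greedy} applies directly. Our results show that this property cannot be deduced from their condition numbers, and that the loss in trying to do so is exactly of order $\log^2(en/r)$.

We have not optimized the absolute constants or the power of the logarithm in the dimension, and our lower bounds do not address the dependence on $\sigma$ and $\beta$. One structural question remains open. Theorem~\ref{thm:super} bounds $\theta$ from below, independently of the dimension, when $\kappa>2$. The standard basis shows that no such bound holds at $\kappa=1$. We do not know what happens for $1<\kappa\le2$. The answer would not change Table~\ref{tab}, but it would decide whether the last row contains atomic sets with $\theta\ll r^{-1/2}$.

\appendix
\section{Constructing the Blocks in Lemma \ref{lem:block}}\label{app}

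Let each of the $m^{16}$ points independently join a uniformly random set of $m$ of the $m^2$ groups. This gives (a). A point avoids $k$ prescribed groups with probability
\[
p_k=\prod_{i=0}^{m-1}\Bigl(1-\frac k{m^2-i}\Bigr)_+\ge\Bigl(1-\frac k{m(m-1)}\Bigr)_+^m .
\]
By Hoeffding's inequality, the uncovered fraction is less than $p_k-m^{-7}$ with probability at most $e^{-2m^2}$. There are $2^{m^2}$ sets of groups. Hence in some outcome, for every $k$, every set of $k$ groups leaves at least a fraction $p_k-m^{-7}$ uncovered. Fix such an outcome. Since $p_1=1-1/m$, it satisfies (b).

For (c), put $y=\log z-1/m$. If $y\le0$, the claimed lower bound is nonpositive. Otherwise, the hypothesis gives
\[
p_k\le\frac1z+m^{-7}\le\frac{1+1/m}z\le e^{-y}.
\]
Using $1-e^{-u}\ge u-u^2/2$ for $u\ge0$, we conclude that
\[
k\ge m(m-1)\bigl(1-e^{-y/m}\bigr)\ge(m-1)y-\frac{y^2}2\ge m\log z-(1+\log z)^2 .
\]
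\done

\end{document}
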